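# Exactly How Much Do In-Distribution Labels Help Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Class labels on in-distribution (ID) data often improve out-of-distribution (OOD) detection. Existing theory examines particular training objectives, so it cannot say whether a better label-free method would erase the advantage. We determine the advantage exactly, over all algorithms, in the high-dimensional class-conditional Gaussian model with an augmentation graph. Suppose there are $k$ classes and $n$ samples, and each class has spectral gap at least $\gamma$. Removing the labels then has the same effect on the minimax AUROC as multiplying the squared ID–OOD distance by

$$\kappa=1-(1-\gamma)\operatorname{sech}\frac{\log n}{2k}.$$

For near OOD data, $\tilde O(d+k)$ labeled samples in dimension $d$ can therefore do the work of $e^{\Theta(k)}$ unlabeled ones, although the ID density is learnable from polynomially many unlabeled samples. The proof finds the exact exponential rate at which Gaussian mixtures of different variances can imitate each other. This also determines the exponent in Wu and Verdú's problem on the capacity of finite constellations.

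## 1 Introduction

A deployed model has to recognize inputs from classes it was never trained on. Anomaly detection attempts this from unlabeled data, while OOD detection usually starts from a labeled training set. Du, Sun and Li (2024) asked when and how the labels matter. Using spectral representations of an augmentation graph, they argued that labels are most useful when the OOD data are near the ID data and the graph is sparsely connected.

Their analysis bounds a surrogate of the linear probing error from one side, for one training objective. It leaves open whether labels carry information that no unlabeled method can recover:

> ***RQ: How far does the best detector without ID labels fall behind the best detector with them?***

We answer this question in the Gaussian model behind the Mahalanobis and GEM detectors (Lee et al., 2018; Morteza and Li, 2022), equipped with an augmentation graph. One might expect labels to have little statistical value here, because a Gaussian mixture can be learned in total variation from polynomially many unlabeled samples (Ashtiani et al., 2020). However, two almost identical mixtures can have very different within-class covariances, and that covariance determines which inputs are novel. We measure this ambiguity through the spectrum of a graph whose rank is bounded by the number of classes.

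Our contributions are the following.

- We compute the limiting minimax AUROC with and without labels when the OOD data form a new class (Theorem 1). One formula gives the dependence on OOD distance, graph connectivity, number of classes and sample size.
- For arbitrary OOD distributions we prove an all-or-nothing transition (Theorem 2). It yields an exponential separation in sample complexity, with the exact exponent and no computational assumption.
- We find, up to polynomial factors, the least Hellinger distance between two $k$-component Gaussian mixtures of given variances (Theorem 3). This settles the exponent in the problem of Wu and Verdú (2010).

## 2 Problem Setup

A label $y\in\{1,\dots,k\}$ is drawn with probability $w_y$. A natural sample is drawn as $\bar x\sim N(\mu_y,B)$, where $B\succ0$. The augmentation $\mathcal T(\cdot\mid\bar x)=N(\bar x,\Gamma)$, with $\Gamma\succeq0$, turns it into a *view* $x\in\mathbb R^d$. Natural samples and views have the laws

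$$P^\circ=\sum_i w_iN(\mu_i,B),\qquad P=\sum_iw_iN(\mu_i,\Sigma),\qquad\Sigma=B+\Gamma .$$

ID test inputs are views. The weights, means and covariance are unknown, and there may be fewer than $k$ classes. Our only further assumption is

$$\Gamma\succeq\gamma\Sigma\quad\text{for a given }\gamma\in[0,1).\tag{1}$$

Taking $\Gamma=0$ and $\gamma=0$ gives the usual model without augmentation.

**Definition 1 (Detection with ID labels).** The learner receives $k,\gamma,\Gamma$ and $n$ independent pairs $(\bar x,y)$. It returns a score $D:\mathbb R^d\to\mathbb R$, with large values indicating OOD. It may use randomness and unlimited computation.

**Definition 2 (Detection without ID labels).** The task is the same with the labels withheld. The learner can still generate any number of views, so self-supervised methods are included.

Neither learner sees OOD data. Write $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$.

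**Definition 3 (OOD distributions).** A *new class at distance $\Delta$* is a law $Q=N(\nu,\Sigma)$ with $\min_i\|\nu-\mu_i\|_\Sigma\ge\Delta$. A *$\rho$-outlier distribution* is any law $Q$ supported on $\{x:\min_i\|x-\mu_i\|_\Sigma\ge\rho\sqrt d\}$.

A typical ID input lies at distance about $\sqrt d$ from its class mean, so $\rho$ slightly above $1$ describes near OOD data.

## 3 Analysis Framework

**Overview of rationale.** An unlabeled learner has two sources of information about $\Sigma$: the augmentations and the shape of the ID distribution. We describe each by a graph.

### 3.1 Graph Formulation

Following HaoChen et al. (2021) and Du et al. (2024), join two views of class $i$ with weight $\mathbb E_{\bar x\sim N(\mu_i,B)}\mathcal T(x\mid\bar x)\mathcal T(x'\mid\bar x)$. This is the law of a Gaussian pair with covariance $\Sigma$ and cross-covariance $B$. The second eigenvalue of the normalized adjacency operator is the largest canonical correlation, $\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_{\rm op}$. Thus (1) says exactly that **the augmentation graph of each class has spectral gap at least $\gamma$**.

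### 3.2 Counting Classes Through the Graph Spectrum

The second graph lives on a one-dimensional projection of the data. Given a sample $X$, draw centered Gaussian noise $U$ and join $X+U$ to $X-U$. If $U$ has the within-class variance, the two endpoints are independent given the class. The adjacency is then a sum of $k$ rank-one terms, like the supervised adjacency of Du et al. (2024).

For $a>0$ put

$$q=e^{-a},\qquad t=\frac{1-q}{1+q}=\tanh\frac a2,\qquad \sigma_a^2=1-\operatorname{sech}a=\frac{2t^2}{1+t^2},\qquad b=t+\frac1t .$$

Consider wide and narrow Gaussian densities, whose variances have ratio $\sigma_a^2$:

$$\varphi_m(x)=\sqrt{2t/\pi}\,e^{-2t(x-m)^2},\qquad g_\mu(x)=\sqrt{b/\pi}\,e^{-b(x-\mu)^2}.$$

For a function $p$, define an integral kernel on $L^2(\mathbb R)$ by

$$K[p](x+u,x-u)=p(x)\,e^{tx^2-u^2/t}.$$

Up to a constant, this is the adjacency above for $X\sim p$ and $U\sim g_0$, with each vertex $y$ reweighted by $e^{ty^2/2}$. Let $h_0,h_1,\dots$ be the orthonormal Hermite functions.

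**Lemma 1 (Spectrum of the graph).**

1. $K[g_\mu]=\xi_\mu\otimes\xi_\mu$, where $\xi_\mu(y)$ is a positive multiple of $e^{-y^2/(2t)+b\mu y}$.
2. $K[\varphi_0]=\sum_j\lambda_j\,h_j\otimes h_j$, where $\lambda_j=\lambda_0q^j$ and $\lambda_0=\sqrt{2t(1-q^2)}\ge\sigma_a\ge t$.
3. $\|K[p]\|_{\rm HS}^2=2t\int p^2/\varphi_0$.

A mixture of $k$ narrow classes has rank at most $k$, so it must miss an eigenvalue of size about $q^k$. We will show that this is the only obstruction to imitating a wide class.

## 4 Theoretical Results

### 4.1 Evaluation Target

For independent $X_{\rm in}\sim P$ and $X_{\rm out}\sim Q$, the AUROC of a learner is

$$\Pr[D(X_{\rm out})>D(X_{\rm in})]+\tfrac12\Pr[D(X_{\rm out})=D(X_{\rm in})],$$

where the probability includes training. Let $\mathrm{AUC}^{(l)}$ and $\mathrm{AUC}^{(u)}$ be its minimax values with and without labels. That is, we take the supremum over learners of the infimum over ID models satisfying (1) and OOD laws of the stated type. The value of labels is

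$$\mathcal G=\mathrm{AUC}^{(l)}-\mathrm{AUC}^{(u)} .$$

### 4.2 Exact OOD Detection Performance

We let $d\to\infty$ and allow all other parameters to depend on $d$. Let $\Phi$ be the standard normal distribution function, and set

$$\kappa(n)=1-(1-\gamma)\operatorname{sech}\frac{\log n}{2k},\qquad \kappa_\pm=\kappa\big(n(dk)^{\pm7}\big).$$

**Theorem 1 (Value of labels for a new class).** *Let the OOD law be a new class at distance $\Delta$, and suppose $\log(nk)=o(\sqrt d)$.*

*(a) If $n\ge(d+k)\log^2(dk)$, then*
$$\mathrm{AUC}^{(l)}=\Phi\Big(\frac{\Delta^2}{2\sqrt d}\Big)+o(1).$$
*Knowing the ID parameters exactly would not improve this value.*

*(b) If $n\ge(dk)^8$, then*
$$\Phi\Big(\frac{\kappa_-\Delta^2}{2\sqrt d}\Big)-o(1)\le\mathrm{AUC}^{(u)}\le\Phi\Big(\frac{\kappa_+\Delta^2}{2\sqrt d}\Big)+o(1).$$
*The upper bound holds for every $n\ge1$.*

*(c) If $n\ge(dk)^8$ and either $\log n/\log(dk)\to\infty$ or $\gamma k/\log(dk)\to\infty$, then*
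$$\boxed{\ \mathcal G=\Phi\Big(\frac{\Delta^2}{2\sqrt d}\Big)-\Phi\Big(\frac{\kappa(n)\,\Delta^2}{2\sqrt d}\Big)+o(1).\ }$$

The same factor governs OOD distributions of arbitrary shape.

**Theorem 2 (Arbitrary OOD distributions).** *Let the OOD law be a $\rho$-outlier distribution. Suppose $\log(nk)=o(d)$, and fix $\eta\in(0,1)$.*

*(a) If $\rho^2\ge1+\eta$ and $n\ge(d+k)\log^2(dk)$, then $\mathrm{AUC}^{(l)}\to1$. If $\rho^2\le1-\eta$, then $\mathrm{AUC}^{(l)}\to\frac12$.*

*(b) If $\kappa_-\rho^2\ge1+\eta$ and $n\ge(dk)^8$, then $\mathrm{AUC}^{(u)}\to1$. If $\kappa_+\rho^2\le1-\eta$, then $\mathrm{AUC}^{(u)}\to\frac12$.*

**Corollary 1 (Sample complexity version of Theorem 2).** *Fix $\rho>1$ and $\gamma$, and let $\log d\ll k\ll d$. With labels, $\tilde O(d)$ samples give AUROC tending to $1$. Without labels, polynomially many samples suffice if $\gamma\rho^2>1$. If $\gamma\rho^2<1$, the unlabeled minimax AUROC jumps from $\frac12$ to $1$ at*
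$$n=\exp\Big((2+o(1))\,k\,\operatorname{arcosh}\frac{(1-\gamma)\rho^2}{\rho^2-1}\Big).$$

**Interpretation and key insights.** In Theorem 1(c), $\mathcal G$ stays bounded away from zero exactly when three conditions hold.

1. *The OOD class is detectable but near:* $\ \sqrt d\lesssim\Delta^2\lesssim\sqrt d\,\big/\big(\gamma+(\log n/k)^2\big)$.
2. *Augmentation leaves classes incompletely mixed:* $\gamma$ is bounded away from $1$.
3. *The sample is at most exponential in the number of classes:* $\log n=O(k)$.

The first two are sharp, algorithm-independent forms of the predictions of Du et al. (2024). The next result shows *how* labels help: their benefit comes through the within-class covariance. It also shows that the exponential saving requires a long tail of rare classes.

**Proposition 1.** *Work in the setting of Theorem 1, with $n\ge(dk)^8$.*

*(a) Suppose the unlabeled learner also receives $m\gg d$ pairs, each consisting of two independent views from a common unnamed class. Then it attains $\mathrm{AUC}^{(l)}-o(1)$.*

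*(b) Fix $\sigma<1$, and suppose all class weights are known to be at least $w$. For a constant $C_\sigma$, any $n\ge(dk/w)^{C_\sigma}$ gives unlabeled AUROC at least $\Phi(\sigma^2\Delta^2/(2\sqrt d))-o(1)$.*

### 4.3 The Sharp Rate of Variance Ambiguity

Let $\mathcal M_k(s)$ be the set of mixtures of at most $k$ Gaussians on $\mathbb R$ with common variance $s$ and unrestricted means and weights. Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Theorem 3.** *For all $k\ge1$ and $a>0$,*
$$\frac{\sigma_a}{12k}\,e^{-2ak}\le\inf_{\substack{f\in\mathcal M_k(1)\\ f'\in\mathcal M_k(\sigma_a^2)}}H^2(f,f')\le\inf_{f'\in\mathcal M_k(\sigma_a^2)}H^2\big(N(0,1),f'\big)\le\frac{200k^2}{\sigma_a}\,e^{-2ak}.$$

Setting $e^{-2ak}=1/n$ explains the formula for $\kappa$. Theorem 3 also has a consequence in information theory. Let $C_k(\mathsf{snr})$ be the supremum of the mutual information $I(X;X+N)$, where $N\sim N(0,1)$ is independent of $X$, the input $X$ takes at most $k$ values, and $\mathbb EX^2\le\mathsf{snr}$.

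**Corollary 2 (Finite constellations).** *For fixed $\mathsf{snr}>0$, as $k\to\infty$,*
$$\tfrac12\log(1+\mathsf{snr})-C_k(\mathsf{snr})=\exp\big(-(2+o(1))\,k\operatorname{arcosh}(1+1/\mathsf{snr})\big).$$

## 5 Numerical Illustration

The table evaluates the limits in Theorem 1 for $\Delta^2=4\sqrt d$ and $\log d\ll k\ll\sqrt d$. The entries are values of the formula, and we ran no experiments.

| Minimax AUROC | $n=(dk)^8$ | $n=e^{k}$ | $n=e^{2k}$ | $n=e^{4k}$ | $n=e^{6k}$ |
|---|---|---|---|---|---|
| With labels | 0.977 | 0.977 | 0.977 | 0.977 | 0.977 |
| Without labels, $\gamma=1/2$ | 0.841 | 0.867 | 0.912 | 0.959 | 0.971 |
| Without labels, $\gamma=0$ | 0.500 | 0.590 | 0.759 | 0.929 | 0.964 |

In Corollary 1 with $\gamma=0$ and $\rho^2=2$, the threshold is $(2+\sqrt3)^{(2+o(1))k}$, or roughly $13.9^k$.

## 6 Related Work

**OOD detection theory.** The closest work is Du et al. (2024), whose question and graph viewpoint we adopt. Our proofs do not use their bounds. Yang et al. (2025) show that self-supervised detectors fail when their objective discards the features that determine the label. Our impossibility results make no assumption on the objective. Fang et al. (2022) and Garov and Chaudhuri (2025) study when OOD detection is learnable, and Morteza and Li (2022) analyze the Gaussian model with known parameters. Our unlabeled score has the cluster-and-Mahalanobis form of Sehwag et al. (2021). The scale $\Delta^2\asymp\sqrt d$ is classical in signal detection (Ingster and Suslina, 2003).

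**Gaussian mixtures.** Exponentially close mixtures with different parameters go back to Moitra and Valiant (2010). For fixed $k$, Wu and Yang (2020) obtain the rate $n^{-1/(2k)}$ for a common variance, and Bui (2026) treats an unknown common covariance. Our formula requires the exact base of the exponential, uniformly in $k$ and with unbounded means. Hiding a one-dimensional mixture along a random direction is due to Diakonikolas et al. (2017), who use it for statistical query bounds. Our fitting step is a minimum-distance estimator on the square-root scale; see Compton and Li (2026) for such estimators.

**Approximation by finite mixtures.** Wu and Verdú (2010) proved that the capacity gap in Corollary 2 decays exponentially. Ma et al. (2025) corrected their converse and determined approximation exponents up to constant factors, using low-rank approximation of moment matrices. To our knowledge the exact exponent was open. Our converse shares their rank idea. Splitting $X$ into $X\pm U$ is known as data fission (Leiner et al., 2025), and rescaled Gauss–Hermite rules appear in kernel quadrature (Karvonen et al., 2021). The weighting in Lemma 1 makes the two sides match, and Lemma 3 extends the converse to Hellinger distance and arbitrary wide mixtures.

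## 7 Conclusion

In the Gaussian model, the cost of discarding ID labels is a single explicit factor. Labels help by revealing the within-class covariance. Augmentation recovers a fraction $\gamma$ of the squared OOD distance, and recovering the rest can require exponentially many unlabeled samples.

The detection results are asymptotic in $d$ and worst case over the model. The hard instances have overlapping classes with long-tailed frequencies, and our unlabeled estimator is not computationally efficient. The impossibility results carry over to every larger model. Matching guarantees for class-dependent covariances and general augmentation graphs remain open.

# Appendix

## A Notation and Standard Facts

Write $\ell=\log(dk)$, and "whp" for "with probability $1-o(1)$". All estimates hold along every sequence of instances, hence uniformly over instances. We have $t\le\sigma_a\le\sqrt2\,t$, and therefore

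$$\sigma_a\ge\tanh\frac1{4k}\ge\frac1{5k}\quad\text{whenever }2ak\ge1.\tag{2}$$

Let $\mathcal A$ be the family of unions of at most $2k+2$ sets $\{x\in\mathbb R^d:F(x)>0\}$, with each $F$ a polynomial of degree at most two. This family is translation invariant. By Sauer's lemma, its growth function satisfies $\log\Pi_{\mathcal A}(2n)=O(kd^2\log(2n))$.

Besides standard Gaussian concentration, we use four facts.

**(F1) Hermite functions.** We have $|h_j|\le\pi^{-1/4}$ (Indritz, 1961). For $0<r<1$, Mehler's formula states
$$\sum_jr^jh_j(y)h_j(z)=\frac1{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{(1+r^2)(y^2+z^2)-4ryz}{2(1-r^2)}\Big).$$

**(F2) Gauss–Hermite quadrature** (Szegő, 1975). There are nodes $z_1,\dots,z_k$ with $z_l^2\le2k$ and weights $\omega_l>0$ such that $\sum_l\omega_lF(z_l)=\int F(z)e^{-z^2}dz$ for all polynomials of degree below $2k$. For a polynomial with $F^{(2k)}\ge0$ on $\mathbb R$, the sum is at most the integral.

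**(F3) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $P_n$ be the empirical law of $n$ samples from $P^\circ$. With probability at least $1-\delta$,
$$\sup_{A\in\mathcal A}\Big|\sqrt{P_n(A)}-\sqrt{P^\circ(A)}\Big|\le2\sqrt{\frac{\log\Pi_{\mathcal A}(2n)+\log(8/\delta)}n}.$$

**(F4) Gaussian affinity.** Let $p,\hat p$ be the densities of $N(\mu,\Sigma)$ and $N(\hat\mu,I)$, where $\Sigma$ has eigenvalues $s_r$. Then
$$-\log\int\sqrt{p\hat p}=\frac14\|\mu-\hat\mu\|^2_{\Sigma+I}+\frac12\sum_r\log\frac{1+s_r}{2\sqrt{s_r}} .$$

## B Proofs of Main Theorems

Lemmas 2–5 are stated and proved in Appendix C.

### B.1 Proof of Theorem 1

**Step 1: fitting without labels.** Let $n\ge(dk)^8$ and $\varepsilon=(dk)^2/\sqrt n$. The learner chooses parameters $(\hat w,\hat\mu,\hat B)$ in the model such that

$$\sup_{A\in\mathcal A}\Big|\sqrt{\hat P^\circ(A)}-\sqrt{P_n(A)}\Big|\le\varepsilon .$$

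Being in the model includes $\Gamma\succeq\gamma\hat\Sigma$ for $\hat\Sigma=\hat B+\Gamma$. By (F3) with $\delta=1/d$, and since $\log n\le d$, the true parameters satisfy this bound whp with $\varepsilon/2$ in place of $\varepsilon$. The slack allows a measurable choice from a countable dense set. On this event,

$$\sup_{\mathcal A}\Big|\sqrt{\hat P^\circ(A)}-\sqrt{P^\circ(A)}\Big|\le2\varepsilon,\qquad\sup_{\mathcal A}|\hat P(A)-P(A)|\le4\varepsilon\le\frac1{4dk}\tag{3}$$

for large $d$. The second bound holds for the natural laws by the first, and passes to views because $\mathcal A$ is translation invariant.

**Step 2: comparing covariances.** Define $a$ by $e^{2ak}=n(dk)^{-7}$. We claim that $B\succeq\sigma_a^2\hat B$.

Otherwise, some $v$ has $v^\top\hat Bv=1$ and $v^\top Bv<\sigma_a^2$. Let $f$ and $f'$ be the laws of $v^\top\bar x$ under $\hat P^\circ$ and $P^\circ$. Take $T$ from Lemma 3 and put $S=\mathbb E_fT$. That lemma and (2) give

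$$S\ge\frac{d^7k^5}{10n}.\tag{4}$$

For $u>0$, let $J$ be either $\{T>u\}$ or $\{T<-u\}$. Its preimage under $x\mapsto v^\top x$ is a union of at most $2k+2$ open slabs, so it belongs to $\mathcal A$. By (3) and Chebyshev's inequality,
$$|f(J)-f'(J)|\le4\varepsilon\sqrt{f(J)}+4\varepsilon^2\le4\varepsilon\min(1,\sqrt S/u)+4\varepsilon^2 .$$
Since $|T|\le1$ and $\mathbb E_{f'}T=0$, integrating over $u\in(0,1)$ for both signs gives
$$S\le8\varepsilon^2+4\varepsilon\sqrt S\,\big(2+\log(1/S)\big).$$
If $S\ge\varepsilon^2$, then $S\ge1/n$ and so $\sqrt S\le\varepsilon(16+4\log n)\le5d\varepsilon$. In every case $S\le25d^6k^4/n$. This contradicts (4) for large $d$ and proves the claim.

It follows that
$$\Sigma\succeq\sigma_a^2\hat B+\Gamma=\sigma_a^2\hat\Sigma+(1-\sigma_a^2)\Gamma\succeq\big(\sigma_a^2+(1-\sigma_a^2)\gamma\big)\hat\Sigma=\kappa_-\hat\Sigma .$$
Lemma 4(iii) now gives the lower bound in (b).

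**Step 3: a hard family.** Now let $n\ge1$ be arbitrary, and define $a$ by $e^{2ak}=n(dk)^7$. Take $f'$ from Lemma 2. Its means lie in $[-r,r]$, where $r^2=4ak=o(\sqrt d)$. By (2), $(n+1)H^2(f',N(0,1))\to0$.

Set $\Gamma=\gamma I$. For a unit vector $v$, let $\bar x/\sqrt{1-\gamma}$ have law $f'$ along $v$ and an independent standard Gaussian law on $v^\perp$. The class means are multiples of $v$ of length at most $r$, and
$$\Sigma=I-(1-\gamma)(1-\sigma_a^2)vv^\top=I-(1-\kappa_+)vv^\top .$$
Thus (1) holds. With $R=\sqrt{\kappa_+}\,\Delta+r$, the law $Q_v=N(Rv,\Sigma)$ is a new class at distance $\Delta$.

Draw $v$ uniformly from the sphere, and put $\bar Q=\mathbb E_vQ_v$. By subadditivity of $H^2$ over products, the joint law of the training sample, $X_{\rm in}$ and $X_{\rm out}$ is within $o(1)$ in total variation of

$$N(0,(1-\gamma)I)^{\otimes n}\otimes N(0,I)\otimes\bar Q.\tag{5}$$

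Under (5), the learned score is independent of both test points.

**Step 4: the limiting test.** Pass to a subsequence on which $\kappa_+\Delta^2/\sqrt{2d}\to\theta$. There is nothing to prove if $\theta=\infty$, so let $\theta$ be finite. Then $R^2/\sqrt{2d}\to\theta$.

Both $N(0,I)$ and $\bar Q$ are rotation invariant, so $V=(\|X\|^2-d)/\sqrt{2d}$ is sufficient for testing between them. Under $\bar Q$, the squared norm is $\chi^2_{d-1}+(R+\sqrt{\kappa_+}\,G)^2$ for an independent standard normal $G$. The second term, divided by $\sqrt{2d}$, tends to $\theta$ in probability. The standardized chi-square law tends to $N(0,1)$ in total variation, by Stirling's formula and Scheffé's lemma.

Hence the two laws of $V$ tend in total variation to $N(0,1)$ and $N(\theta,1)$. By the Neyman–Pearson lemma, every learner has AUROC at most $\Phi(\theta/\sqrt2)+o(1)$ on average over $v$, and therefore for some $v$. This is the upper bound in (b).

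**Step 5: parts (a) and (c).** Lemma 5 gives the lower bound in (a). For the upper bound, take the single known class $P=N(0,I)$, with $\Gamma=\gamma I$ and $Q_v=N(\Delta v,I)$, and repeat Step 4.

For (c), it suffices to show $\kappa_+/\kappa_-\to1$, since $\sup_x|\Phi(cx)-\Phi(x)|\to0$ as $c\to1$. Concavity of $\tanh$ gives $\sigma_{ca}^2\le c^2\sigma_a^2$ for $c\ge1$, which handles the case $\log n/\ell\to\infty$. In the other case, $\kappa_+-\kappa_-=O(\ell/k)=o(\gamma)$ and $\kappa_-\ge\gamma$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Steps 1 and 2 used only $(dk)^8\le n\le e^d$, so they apply here. By Lemma 4(i), $D(X_{\rm in})\le(1+o(1))d$ whp. If $\kappa_-\rho^2\ge1+\eta$, Lemma 4(ii) gives $D\ge(1+\eta-o(1))d$ on the support of $Q$. Thus $\mathrm{AUC}^{(u)}\to1$. Lemma 5 gives the corresponding statement with labels.

Suppose $\kappa_+\rho^2\le1-\eta$, and use the ID models of Step 3, where now $r=o(\sqrt d)$. Let $Q_v$ be the law of $Rv$, where $R\sim\chi_d$ is conditioned on $R\ge\sqrt{(1-\eta/2)d}$. For large $d$, its distance from every class mean is at least $(R-r)/\sqrt{\kappa_+}\ge\rho\sqrt d$. Moreover, $\bar Q$ is within $o(1)$ of $N(0,I)$ in total variation. By (5), every learner has average AUROC $\frac12+o(1)$, and a constant score attains $\frac12$. The single class $N(0,I)$ gives the negative part of (a) in the same way.

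For Corollary 1, $\ell=o(k)$ implies $\kappa_\pm=\kappa(n)+o(1)$. If $\gamma\rho^2>1$, use $\kappa_-\ge\gamma$. If $\gamma\rho^2<1$, solve $\kappa(n)\rho^2=1$ for $n$. ∎

### B.3 Proof of Proposition 1

(a) The pair differences have law $N(0,2\Sigma)$. Half their empirical second moment, $\Sigma_0$, satisfies $(1-\delta)\Sigma\preceq\Sigma_0\preceq(1+\delta)\Sigma$ whp, where $\delta=(d/m)^{1/4}$. Add the constraint $(1-2\delta)\hat\Sigma\preceq\Sigma_0$ to Step 1. The truth remains feasible, and $\Sigma\succeq(1-o(1))\hat\Sigma$. Apply Lemma 4.

(b) Restrict the fit to weights at least $w$. Suppose some projection has fitted law $f$ with component variance $1$, and true law $f'$ with component variance below $\sigma^2$. Translate so that the largest true mean is $0$.

Then $f'((0,\infty))\ge w/2$, so $f((0,\infty))\ge w/4$ by (3). Some fitted mean is therefore at least $-z$, where $z=\sqrt{2\log(4/w)}$. For $u>0$ this gives
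$$f((u,\infty))-f'((u,\infty))\ge w\,\Phi(-u-z)-\Phi(-u/\sigma).$$
Take $u=Cz$, with $C$ large in terms of $\sigma$. The right side is at least $(w/4)^{C'}$ for a constant $C'$ depending only on $\sigma$. This exceeds $4\varepsilon$ when $C_\sigma$ is large, contradicting (3). Hence $B\succeq\sigma^2\hat B$ and $\Sigma\succeq\sigma^2\hat\Sigma$, and Lemma 4 applies. ∎

### B.4 Proofs of Theorem 3 and Corollary 2

The upper bound in Theorem 3 is Lemma 2. For the lower bound, take $T$ from Lemma 3 and put $S=\mathbb E_fT$ and $H=H(f,f')$. Write
$$f-f'=2\sqrt f\,(\sqrt f-\sqrt{f'})-(\sqrt f-\sqrt{f'})^2 .$$
Integrating against $T$ and using Cauchy–Schwarz gives $S\le2H\sqrt S+H^2$. Hence $H^2\ge(\sqrt2-1)^2S\ge S/6$, which proves the theorem.

For the corollary, let $\cosh a=1+1/\mathsf{snr}$, so that $\sigma_a^2=1/(1+\mathsf{snr})$. With $Y=X+N$,
$$\tfrac12\log(1+\mathsf{snr})-I(X;Y)=\mathrm{KL}\big(Y\,\|\,N(0,1+\mathsf{snr})\big)+\frac{\mathsf{snr}-\mathbb EX^2}{2(1+\mathsf{snr})}.$$
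Since $\mathrm{KL}\ge H^2$, Theorem 3 bounds the gap below by $e^{-2ak-o(k)}$.

Conversely, fix $a'\in(0,a)$. Lemma 2 gives a variable $W$ with $k$ values such that $W+\sigma_{a'}N$ has $\chi^2$ divergence at most $e^{-2a'k+o(k)}$ from $N(0,1)$. Its variance tends to $1$, so $\operatorname{Var}(W)/\sigma_{a'}^2>\mathsf{snr}$ for large $k$.

Its KL divergence from the Gaussian with matching mean and variance obeys the same bound. This divergence is affine invariant and cannot increase when Gaussian noise is added. Add noise until the signal-to-noise ratio equals $\mathsf{snr}$, then center and rescale. The resulting input has $\mathbb EX^2=\mathsf{snr}$ and gap at most $e^{-2a'k+o(k)}$. Let $a'\uparrow a$. ∎

## C Necessary Lemmas

### C.1 Proof of Lemma 1

Put $y=x+u$ and $y'=x-u$, so that $dy\,dy'=2\,dx\,du$. Then

$$e^{tx^2-u^2/t}=e^{-bu^2}\,e^{t(y^2+y'^2)/2}.\tag{6}$$

Since $(x-\mu)^2+u^2=\frac12[(y-\mu)^2+(y'-\mu)^2]$, part 1 holds with $\xi_\mu(y)=(b/\pi)^{1/4}e^{-b(y-\mu)^2/2+ty^2/2}$.

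Mehler's formula with $r=q$ reads

$$\sum_jq^jh_j(y)h_j(y')=\big(\pi(1-q^2)\big)^{-1/2}e^{-tx^2-u^2/t}.\tag{7}$$

This gives part 2, with $\lambda_0=2\sqrt2\,t/(1+t)\ge\sqrt2\,t\ge\sigma_a$.

Finally, $\|K[p]\|^2_{\rm HS}=2\sqrt{\pi t/2}\int p^2e^{2tx^2}dx=2t\int p^2/\varphi_0$. ∎

### C.2 Imitating a Wide Class

**Lemma 2.** *There is $f'\in\mathcal M_k(\sigma_a^2)$ with all means of magnitude at most $2\sqrt{ak}$ and*
$$H^2\big(f',N(0,1)\big)\le200k^2e^{-2ak}/\sigma_a.$$
*If the right side is at most $1$, it also bounds $\chi^2(f'\,\|\,N(0,1))$.*

*Proof.* We work in the units of Lemma 1 and rescale by $2\sqrt t$ at the end. Put $M_z=\sum_jq^{j/2}h_j(z)h_j$. Mehler's formula with $r=\sqrt q$ shows that $M_z$ is a positive multiple of $\xi_\mu$, where
$$\mu=\frac{2\sqrt q\,z}{b(1-q)}=\frac{\sqrt{1-t^2}}{1+t^2}\,z .$$
Take the nodes of (F2), and put $W_l=\omega_le^{z_l^2}$. By Lemma 1, there is a positive combination $p$ of $k$ narrow densities with
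$$K[p]=\lambda_0\sum_lW_l\,M_{z_l}\otimes M_{z_l}=\lambda_0\sum_{i,j}q^{(i+j)/2}G_{ij}\,h_i\otimes h_j,\qquad G_{ij}=\sum_lW_lh_i(z_l)h_j(z_l).$$
Exactness of the quadrature gives $G_{ij}=\delta_{ij}$ for $i+j<2k$.

To bound the other entries, let $c=1/(4k)$. Applying (F2) to each term of the power series of $e^{(1-c)z^2}$ gives
$$\sum_lW_l\le e^{2kc}\sum_l\omega_le^{(1-c)z_l^2}\le e^{1/2}\sqrt{\pi/c}=2\sqrt{e\pi k}.$$
By (F1), $|G_{ij}|\le2\sqrt{ek}$. Since $G_{ii}\ge0$, it follows that $(G_{ij}-\delta_{ij})^2\le11k$. Parts 2 and 3 of Lemma 1 now yield
$$\int\frac{(p-\varphi_0)^2}{\varphi_0}\le11k(1-q^2)\sum_{m\ge2k}(m+1)q^m\le\frac{11k(2k+1)}t\,q^{2k}\le\frac{50k^2q^{2k}}{\sigma_a}=:\delta .$$

Let $Z=\int p$ and $f'=p/Z$. Then $H(p,\varphi_0)\le\sqrt\delta$ and $H(f',p)=|\sqrt Z-1|\le H(p,\varphi_0)$. Hence $H^2(f',\varphi_0)\le4\delta$. If $4\delta\le1$, then $Z\ge1-\sqrt\delta\ge\frac12$, so $\chi^2(f'\|\varphi_0)\le\delta/Z^2\le4\delta$.

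After rescaling, the means have magnitude at most $2\sqrt t\sqrt{2k}\le2\sqrt{ak}$, because $t\le a/2$. ∎

### C.3 A Witness for Different Variances

**Lemma 3.** *Let $f\in\mathcal M_k(1)$ and $f'\in\mathcal M_k(s)$, with $0<s\le\sigma_a^2$. There is a function $T$, equal to a polynomial of degree at most $2k$ times a Gaussian density, such that*
$$|T|\le1,\qquad\mathbb E_{f'}T=0,\qquad\mathbb E_fT^2\le\mathbb E_fT,\qquad\mathbb E_fT\ge\frac{\sigma_a}{2k}e^{-2ak}.$$
*For $u>0$, each of $\{T>u\}$ and $\{T<-u\}$ is a union of at most $2k+2$ bounded open intervals.*

*Proof.* The last claim follows from the form of $T$, whose derivative has at most $2k+1$ zeros.

It suffices to treat $s=\sigma_a^2$. For smaller $s$, convolve both mixtures with a Gaussian that raises the variance ratio to $\sigma_a^2$, find a witness, and convolve it with the same Gaussian. This preserves its form and both expectations. It increases neither the supremum norm nor, by Jensen's inequality, the second moment.

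Pass to the units of Lemma 1, and translate so that $\varphi_0$ has weight at least $1/k$ in $f$. Choose a real unit vector $\psi\in\operatorname{span}(h_0,\dots,h_k)$ orthogonal to $\xi_\mu$ for each of the at most $k$ means $\mu$ of $f'$. Define
$$T_0(x)=2\int\psi(x+u)\psi(x-u)\,e^{tx^2-u^2/t}\,du .$$
This is a polynomial of degree at most $2k$ times $e^{-(1-t)x^2}$. It satisfies $\int pT_0=\langle\psi,K[p]\psi\rangle$, so $\mathbb E_{f'}T_0=0$.

*Supremum.* By Cauchy–Schwarz and (7) on the diagonal,
$$\psi(y)^2e^{ty^2}\le q^{-k}\sum_jq^jh_j(y)^2e^{ty^2}=\frac{q^{-k}}{\sqrt{\pi(1-q^2)}}.$$
With (6), this gives $|T_0|\le2q^{-k}/\sqrt{b(1-q^2)}$. Since $b(1-q^2)=4(1+t^2)/(1+t)^2\ge2$, we get $|T_0|\le2q^{-k}$.

*Mean.* Put $e_m(y)=e^{2tmy-tm^2}$. For all $x$ and $u$,

$$\varphi_m(x)=\varphi_0(x)\,e_m(x+u)\,e_m(x-u).\tag{8}$$

Therefore

$$\int\varphi_mT_0=\langle e_m\psi,K[\varphi_0]\,e_m\psi\rangle\ge\lambda_k\sum_{j\le k}\langle h_j,e_m\psi\rangle^2\ge\lambda_k\langle\psi,e_m\psi\rangle^2.\tag{9}$$

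Every component of $f$ contributes nonnegatively, and the component at $m=0$ gives $\mathbb E_fT_0\ge\lambda_k/k\ge\sigma_aq^k/k$.

*Second moment.* Cauchy–Schwarz in $u$, followed by (8), gives
$$\varphi_m(x)T_0(x)^2\le4t\int(e_m\psi^2)(x+u)\,(e_m\psi^2)(x-u)\,du .$$
Integrate over $x$, and use (9) and $\lambda_k\ge tq^k$:
$$\int\varphi_mT_0^2\le2t\,\langle\psi,e_m\psi\rangle^2\le2q^{-k}\int\varphi_mT_0 .$$
Averaging over the components of $f$ gives $\mathbb E_fT_0^2\le2q^{-k}\,\mathbb E_fT_0$. Thus $T=q^kT_0/2$ has all the stated properties. ∎

### C.4 From a Fitted Mixture to a Detector

**Lemma 4.** *Let $P$ and $\hat P$ be mixtures of at most $k$ Gaussians, with common covariances $\Sigma$ and $\hat\Sigma$ respectively. Put $\tau=1/(dk)$. Suppose $\sup_{\mathcal A}|P(A)-\hat P(A)|\le\tau/4$ and $\Sigma\succeq\kappa\hat\Sigma$, with $0<\kappa\le1$. Define*
$$D(x)=\min_{j:\ \hat w_j\ge\tau}\|x-\hat\mu_j\|_{\hat\Sigma}^2 .$$

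*(i) For each fixed $u$, $\ P(D<d+u\sqrt{2d})\ge\Phi(u)-o(1)$.*

*(ii) For every $x$, $\ \sqrt{D(x)}\ge\sqrt\kappa\,\min_i\|x-\mu_i\|_\Sigma-O(\sqrt\ell)$.*

*(iii) If $\ell=o(\sqrt d)$, the AUROC against any new class at distance $\Delta$ is at least $\Phi\big(\kappa\Delta^2/(2\sqrt d)\big)-o(1)$.*

*Proof.* Call a component *heavy* if its weight is at least $\tau$. In each mixture, the other components have total weight at most $1/d$. On a heavy component of $\hat P$, the score is at most a $\chi^2_d$ variable. Sublevel sets $\{D<z\}$ belong to $\mathcal A$, so (i) follows.

Choose coordinates with $\hat\Sigma=I$ and $\Sigma=\operatorname{diag}(s_r)$. Put $M=\operatorname{diag}(\max(s_r,1))$. Then

$$\|y\|\ge\|y\|_M\ge\sqrt\kappa\,\|y\|_\Sigma\quad\text{for all }y.\tag{10}$$

*Matching components.* Let $p_i$ be a heavy component density of $P$. Put $\beta=\max_j\int\sqrt{p_i\hat p_j}$ and $A=\bigcup_j\{\hat p_j>p_i\}\in\mathcal A$. Then $P(A^c)\ge\tau(1-k\beta)$ and $\hat P(A^c)\le\beta$. Since $k\tau\le1$, closeness forces $\beta\ge\tau/4$.

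By (F4) and $\Sigma+I\preceq2M$, some fitted component $j$, which we call a *partner*, has $\|\mu_i-\hat\mu_j\|_M=O(\sqrt\ell)$. Also by (F4), the set $E=\{r:s_r>2\}$ has size $O(\ell)$. Symmetrically, every heavy fitted component has a true partner. Together with (10), this proves (ii).

*The noise level.* Let a prime denote projection onto the coordinates outside $E$. Write $Z\sim N(0,\Sigma)$ as $Z'+Z''$. These parts are independent, $Z'$ has covariance at most $2I$, and $\|Z''\|_M^2\sim\chi^2_{|E|}$. We claim that, for each fixed $u$,

$$\Pr\big[\|Z'\|^2<d+u\sqrt{2d}\big]\le\Phi(u)+o(1).\tag{11}$$

Consider $\tilde D(x)=\min_j\|x'-\hat\mu_j'\|^2$, with the minimum over all fitted components. For any $G$ and $y\ne0$ we have $\|G+y\|^2\ge\|G\|^2-\langle G,y/\|y\|\rangle^2$. A union bound over $k$ directions therefore shows that, under $\hat P$, $\tilde D$ is whp at least a $\chi^2_{d-|E|}$ variable minus $O(\ell)$. Thus $\hat P(\tilde D<d+u\sqrt{2d})\le\Phi(u)+o(1)$. This event belongs to $\mathcal A$, so the same bound holds under $P$.

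Under $P$, the input is whp $\mu_i+Z$ for a heavy class $i$. Its partner satisfies $\|\mu_i'-\hat\mu_j'\|=O(\sqrt\ell)$, so $\tilde D(\mu_i+Z)\le\|Z'\|^2+O(\ell)$ whp. Since $\ell=o(\sqrt d)$, (11) follows.

*The OOD score.* Write $X_{\rm out}=\nu+Z$, and put $y_j=\nu-\hat\mu_j+Z''$ for each heavy $j$. By (10) and the existence of partners, $\|y_j\|\ge\sqrt\kappa\Delta-O(\sqrt\ell)$ for all such $j$ whp. Conditioning on $Z''$ shows that $|\langle Z',y_j\rangle|=O(\sqrt\ell)\|y_j\|$ for all such $j$ whp. Consequently, whp,
$$D(X_{\rm out})\ge\|Z'\|^2+\big(\sqrt\kappa\Delta-O(\sqrt\ell)\big)_+^2-O(\ell)\ge\|Z'\|^2+(1-o(1))\kappa\Delta^2-o(\sqrt d).$$

Pass to a subsequence on which $\kappa\Delta^2/\sqrt{2d}\to\theta\in[0,\infty]$. By (i) and (11), $(D-d)/\sqrt{2d}$ is asymptotically stochastically below $N(0,1)$ on ID inputs and above $N(\theta,1)$ on OOD inputs. The two inputs are independent, so the AUROC is at least $\Phi(\theta/\sqrt2)-o(1)$. ∎

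### C.5 The Labeled Detector

**Lemma 5.** *Let $n\ge(d+k)\ell^2$. If $\ell=o(\sqrt d)$, a labeled learner attains AUROC at least $\Phi(\Delta^2/(2\sqrt d))-o(1)$ against new classes at distance $\Delta$. If $\ell=o(d)$ and $\rho^2\ge1+\eta$, it attains AUROC $1-o(1)$ against $\rho$-outlier distributions.*

*Proof.* Generate one view of each sample and split the data into halves. For the analysis, use coordinates in which $\Sigma=I$.

Pairing points within classes in the first half gives $\omega(d)$ independent $N(0,2I)$ differences. Half their empirical second moment is an estimate $\hat\Sigma$ whose inverse $\Lambda$ satisfies $\|\Lambda-I\|_{\rm op}=o(1)$ whp.

Let $m=\lceil\ell^{3/2}\rceil$. For each class seen at least $m$ times in the second half, let $\hat\mu_j$ be the average of its first $m$ views. Define $D(x)=\min_j\|x-\hat\mu_j\|^2_{\hat\Sigma}$ over these classes. By exchangeability, the class of $X_{\rm in}$ is omitted with probability $O(km/n)=o(1)$.

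The errors $\epsilon_j=\hat\mu_j-\mu_j$ have law $N(0,I/m)$, and whp all have norm $o(\sqrt d)$. Hence $\sqrt{D(x)}=(1+o(1))\min_j\|x-\mu_j\|+o(\sqrt d)$ uniformly in $x$. This proves the claim for outlier distributions.

Now let $\ell=o(\sqrt d)$. Write a test point as $z+G$, where $z$ is its class mean and $G\sim N(0,I)$, and put $y_j=z-\mu_j$. Whp, uniformly in $j$,
$$\epsilon_j^\top\Lambda\epsilon_j=\frac{\operatorname{tr}\Lambda+O(\sqrt{d\ell})}m,\qquad G^\top\Lambda\epsilon_j=O\big(\sqrt{d\ell/m}\big),\qquad y_j^\top\Lambda(G-\epsilon_j)=O(\sqrt\ell)\,\|y_j\| .$$
Also $G^\top\Lambda G-\operatorname{tr}\Lambda=\|G\|^2-d+o(\sqrt d)$ whp, because $\|\Lambda-I\|_F=o(\sqrt d)$. Expanding the square gives
$$D(z+G)=(1+1/m)\operatorname{tr}\Lambda+(\|G\|^2-d)+(1+o(1))\min_j\|y_j\|^2+o(\sqrt d).$$
The first term is common to both test points. The minimum is whp zero for the ID point, and it is at least $\Delta^2$ for the OOD point. The central limit theorem for $\|G\|^2$ completes the proof. ∎
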